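\documentclass[sigconf,nonacm]{acmart}

\newcommand{\logic}{$\mathcal{L}_{LF}$}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Type}{\mathrm{Type}}
\newcommand{\istype}{\ \mathtt{type}}
\newcommand{\isctx}{\ \mathtt{ctx}}
\newcommand{\pity}[2]{\Pi #1{:}#2.\,}
\newcommand{\sub}[2]{#1[\![#2]\!]}
\newcommand{\res}[1]{#1|_{S}}
\newcommand{\atm}[3]{\{#1\vdash #2:#3\}}
\newcommand{\val}[1]{\|#1\|_{\Gamma}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\subsumes}{\sqsupseteq^{\Gamma}_{F}}
\newcommand{\seq}[1]{\mathbb{N};\Psi;\Xi;\Omega\longrightarrow #1}

\begin{document}

\title{A Short Soundness Proof for Transporting Theorems about LF
  Across Context Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Properties of LF specifications often quantify over all the contexts
  that a schema generates.
  Johnson and Nadathur have given a proof rule, based on context schema
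  subsumption, that moves such a property from one schema to another in
  the logic \logic{}.
  We present a short, self-contained proof that this rule is sound.
  We observe that the two pruning relations that define subsumption
  jointly describe one function, which erases the bindings whose type
  families lie outside a fixed set.
  This function takes schema instances to schema instances, and one
  induction shows that it does not disturb the relevant typing
  judgements.
  When the formation rules of LF check subordination, as they do in the
  work of Harper and Licata on which the original proof relies, we need
  only the original hypotheses.
  When the check is omitted, the same proof applies provided that the
  types in the signature, the new schema and the formula respect
  subordination.
  We show by examples that this proviso cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

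A specification in the Edinburgh Logical Framework, or LF~\cite{hhp},
represents the judgements of an object system by dependent types and
their derivations by terms.
If the object system has binders, then its derivations must be
considered in contexts that record assumptions about bound variables.
These contexts are usually made of repeated blocks of a few fixed
shapes.
In the logic \logic{}~\cite{ns21,ns22}, a \emph{context schema} $\C$
lists the permitted shapes, and the formula $\pity{\Gamma}{\C}F$ says
that $F$ holds of every context built from them.

A lemma proved for one schema is frequently wanted for another.
A fact about addition, for instance, is naturally proved in the empty
context, but may be needed in an argument about lambda terms whose
contexts declare term variables.
These declarations ought to be harmless, since lambda terms do not
occur inside numbers.
The \emph{subordination} relation between type
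families~\cite{virga,hl} makes this reasoning precise for a single
typing judgement.
Johnson and Nadathur~\cite{jn} have extended it to formulas.
Their \emph{transportation rule} infers $\pity{\Gamma}{\C'}F$ from
$\pity{\Gamma}{\C}F$ under two syntactic conditions: $\C$ must
\emph{subsume} $\C'$ relative to $F$, and the structure of $F$ must
make it true of ill-formed contexts.
Their main result is that the rule is sound~\cite[Theorem~5.2]{jn}.

Our purpose is to give a simpler proof of this result.
The only earlier proof known to us is the original one, which uses
eleven auxiliary results and a proposition drawn from the work of
Harper and Licata~\cite{hl}.
Much of it is devoted to building an instance of $\C$ from an instance
of $\C'$, block by block and binding by binding, while maintaining
well-formedness and two pruning relations between the contexts.
We show that the required instance can be written down directly.
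Let $S$ be the set of type families that are subordinate to $F$ or to a
type in $\C$.
A binding that is pruned has its family outside $S$, by the definition
of pruning.
A binding that is kept has its family inside $S$, because it appears in
$\C$.
Pruning is therefore nothing but restriction to $S$, an operation that
is the same for all blocks and that commutes with substitution and
concatenation.
There is then no invariant to maintain.
The one property of LF typing that is needed is proved here directly
from the rules.

Some care is required in stating the result.
The formation rules of LF appear in the literature both with a
subordination check on $\Pi$-types~\cite{hl} and without
one~\cite{ns21}, and \cite{jn} refers to both presentations.
We prove the theorem, with no added hypothesis, for the rules with the
check; it is to these that the results imported in~\cite{jn} apply.
For the rules without the check the unqualified statement is false.
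Our proof establishes it there when the types in the signature, in
$\C'$ and in $F$ respect subordination.
In both cases we understand subsumption as it is used in the original
proof; in particular, pruning takes the whole of $\C$ into account.

The paper proceeds as follows.
Section~\ref{sec:lf} recalls LF and proves the needed property of
restriction, and Section~\ref{sec:logic} recalls \logic{}.
Section~\ref{sec:subsumption} shows that subsumption amounts to
restriction.
Section~\ref{sec:sound} derives the soundness of the rule.
Section~\ref{sec:limits} treats LF without the subordination check and
presents the counterexamples.
Related work is discussed in the conclusion.

\section{Canonical LF and Subordination}\label{sec:lf}

We work with canonical LF~\cite{watkins,hl}, in which only normal forms
are expressions.
We first fix the calculus and then consider the effect of erasing
bindings from a context.

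\subsection{Expressions and Formation Rules}

Kinds, types and terms have the following forms:
\[
\begin{array}{l@{\qquad}l}
  K ::= \Type \mid \pity{x}{A}K & \\
  A,B ::= P \mid \pity{x}{A}B & P ::= a\ M_1\ldots M_k\\
  M ::= R \mid \lambda x.M & R ::= c\ M_1\ldots M_k \mid x\ M_1\ldots M_k.
\end{array}
\]
A signature $\Sigma$ is a list of declarations $a:K$ and $c:A$ of type
and term constants, and a context $G$ is a list of bindings $x:A$.
The \emph{head} of a type is given by $|a\ M_1\ldots M_k|=a$ and
$|\pity{x}{A}B|=|B|$.
An \emph{arity} is a simple type over one base type $o$.
The arity of an LF type is given by $P^-=o$ and
$(\pity{x}{A}B)^-=A^-\to B^-$.

We write $\sub{E}{\theta}$ for hereditary substitution, which replaces
variables by terms and normalizes the result; it is defined whenever
arities are respected~\cite[Theorem~2.8]{ns21}.
It acts on a type by acting on the terms within it, and terms contain
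no type constants.
Thus \emph{substitution changes neither the $\Pi$-structure of a type
nor the type constants in it}.
In particular, it preserves heads.

We fix a signature $\Sigma$ and a \emph{subordination relation} for it.
This is a preorder $\preceq$ on the type constants such that, for all
$i$, we have $|A_i|\preceq a$ if $\Sigma$ contains
$a:\pity{x_1}{A_1}\ldots\pity{x_k}{A_k}\Type$, and $|A_i|\preceq|P|$ if
$\Sigma$ contains $c:\pity{x_1}{A_1}\ldots\pity{x_k}{A_k}P$.
The least such preorder is the one used in~\cite{jn}, but we will not
need minimality.
We write $A\preceq B$ for $|A|\preceq|B|$.

\begin{figure*}[t]
  \[
    \dfrac{}{\vdash\cdot\isctx}
    \qquad
    \dfrac{\vdash G\isctx\quad G\vdash A\istype\quad x\text{ not in }G}
          {\vdash G,x:A\isctx}
    \qquad
    \dfrac{G\vdash A\istype\quad G,x:A\vdash B\istype\quad A\preceq B}
          {G\vdash\pity{x}{A}B\istype}
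  \]
  \medskip
  \[
    \dfrac{G,x:A\vdash M\Leftarrow B}
          {G\vdash\lambda x.M\Leftarrow\pity{x}{A}B}
    \qquad
    \dfrac{G\vdash P\Rightarrow\Type}{G\vdash P\istype}
    \qquad
    \dfrac{G\vdash R\Rightarrow P}{G\vdash R\Leftarrow P}
  \]
  \medskip
  \[
    \dfrac{h:\pity{x_1}{A_1}\ldots\pity{x_k}{A_k}U
             \text{ is in $\Sigma$ or $G$}\qquad
           G\vdash M_i\Leftarrow\sub{A_i}{M_1,\ldots,M_{i-1}}
             \quad(1\le i\le k)}
          {G\vdash h\ M_1\ldots M_k\Rightarrow\sub{U}{M_1,\ldots,M_k}}
  \]
  \caption{Formation Rules for Contexts, Types and Terms}
  \label{fig:lf}
  \Description{The formation rules of canonical LF.}
\end{figure*}

Figure~\ref{fig:lf} shows the formation rules.
The last of them combines the lookup of a constant or variable $h$ with
$k$ uses of the usual application rule.
In it, $U$ is a type or a kind, and $\sub{E}{M_1,\ldots,M_j}$ is the
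result, which must exist, of substituting $M_1,\ldots,M_j$ in turn for
$x_1,\ldots,x_j$ at the arities $A_1^-,\ldots,A_j^-$.
Bound variables are always chosen fresh for all the contexts and
expressions under discussion.
We assume that $\Sigma$ is well-formed: its constants are distinct, and
each type in it, including each argument type of a kind, is well-formed
relative to the preceding declarations and binders.

We call the premise $A\preceq B$ in the rule for $\Pi$-types the
\emph{subordination check}.
It is in force until Section~\ref{sec:limits}.
Let us say that a type \emph{respects} $\preceq$ if $A\preceq B$ holds
for each of its subexpressions $\pity{x}{A}B$.
The check ensures that every well-formed type respects $\preceq$, and
this is the only use we make of it.

\subsection{Restricting a Context}

Harper and Licata~\cite{hl} restrict a context to the bindings that are
subordinate to one type family.
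We use the same operation with a set of families.

\begin{definition}
  Let $S$ be a set of type constants.
  For any list of bindings $G$, the \emph{restriction} $\res{G}$ is
  obtained by deleting each binding $x:A$ with $|A|\notin S$.
  The set $S$ is \emph{downward closed} if $a\preceq b$ and $b\in S$
  imply $a\in S$.
\end{definition}

The next lemma is the corresponding form of their theorem on the
transport of canonical forms.
It holds because a derivation that starts within a downward closed set
never looks up a binding outside it.

\begin{lemma}\label{lem:typing}
  Let $S$ be downward closed and let $G$ be a well-formed context.
  \begin{enumerate}
    \item If $|A|\in S$, then $A\istype$ and $M\Leftarrow A$ are both
      derivable in $G$ if and only if they are both derivable in
      $\res{G}$.
    \item The context $\res{G}$ is well-formed.
  \end{enumerate}
\end{lemma}

\begin{proof}
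  Call a type an \emph{$S$-type} if all the type constants in it belong
  to $S$; substitution preserves this property.
  A type that respects $\preceq$ and has its head in $S$ is an
  $S$-type.
  This follows by induction on the type, since for $\pity{x}{A}B$ we
  have $|A|\preceq|B|\in S$.
  In particular, every type in $\Sigma$ or $G$ with head in $S$ is an
  $S$-type.
  This includes the argument types in the kind of any $a\in S$, whose
  heads are subordinate to $a$.

  Let $J$ be $A\istype$ or $M\Leftarrow A$, where $A$ is an $S$-type,
  and let $L$ be a list of bindings of fresh variables to $S$-types.
  We claim that
  \[
    G,L\vdash J\quad\text{if and only if}\quad\res{G},L\vdash J.
  \]
  We use induction on the size of the subject of $J$, which is $A$ in
  the first form and $M$ in the second.
  If the subject begins with $\Pi$ or $\lambda$, then at most one rule
  applies, and it is the same on both sides.
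  Its typing premises have smaller subjects, involve only $S$-types and
  extend $L$ only by an $S$-type, so the induction hypothesis applies
  to them.
  Otherwise the subject is $h\ M_1\ldots M_k$, and a derivation on
  either side must use the last rule of Figure~\ref{fig:lf} with a
  declaration of $h$.
  Either $h$ is the type constant $|A|\in S$, or the declared type of
  $h$ has the head $|A|\in S$.
  In both cases the declaration is available on both sides and its
  argument types $A_i$ are $S$-types.
  The induction hypothesis therefore applies to the premises for
  $M_1,\ldots,M_k$.
  This proves the claim.

  For (1), either side of the equivalence implies that $A$ respects
  $\preceq$ and hence is an $S$-type, so we may use the claim with $L$
  empty.
  For (2), let $x:A$ be a binding of $G$ that is kept and let $G_0$ be
  the prefix before it.
  Then $G_0$ is well-formed, $G_0\vdash A\istype$, and $A$ is an
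  $S$-type.
  The claim for $G_0$ gives $\res{G_0}\vdash A\istype$, and $x$ is not
  in $\res{G_0}$ because it is not in $G_0$.
\end{proof}

\section{A Logic over LF Judgements}\label{sec:logic}

We now recall the parts of \logic{}~\cite{ns21,ns22} on which the
transportation rule depends.
In this logic, the variables declared in an LF context are represented
by \emph{nominal constants} $n$, of which there are infinitely many of
each arity.
The rules of Figure~\ref{fig:lf} treat them as variables.
An expression is \emph{closed} if it has no free term or context
variables; it may contain nominal constants.
All expressions are required to be $\eta$-long and correctly typed at
the level of arities, but they need not be well-formed in LF.
There is a closed term of every arity, for example the $\eta$-long form
of a nominal constant.

\subsection{Context Schemas and their Instances}

A \emph{block schema} has the form
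$\{x_1:\alpha_1,\ldots,x_m:\alpha_m\}\Delta$, where $\Delta$ is a
\emph{block declaration} $y_1:A_1,\ldots,y_k:A_k$.
All these variables are distinct, the parameter $x_j$ has arity
$\alpha_j$, the variable $y_i$ has arity $A_i^-$, and the free
variables of $A_i$ are among the parameters and $y_1,\ldots,y_{i-1}$.
A \emph{valuation} $\rho$ assigns a closed term to each $x_j$ and a
nominal constant to each $y_i$, in accordance with their arities.
It determines the \emph{instance}
\[
  \sub{\Delta}{\rho}\ =\
  \rho(y_1):\sub{A_1}{\rho},\ \ldots,\ \rho(y_k):\sub{A_k}{\rho},
\]
where nominal constants are substituted in $\eta$-long
form.\footnote{In \cite{jn} the $y_i$ are replaced first and the $x_j$
afterwards. Since the values are closed, this has the same result as
replacing them together.}
A \emph{context schema} is a finite list of block schemas.
Its instances are the concatenations of zero or more instances of its
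members.

A \emph{variant} of a block schema is obtained by renaming its
variables with a permutation $\pi$.
It has the same instances, since $\rho\circ\pi^{-1}$ produces from the
variant what $\rho$ produces from the original.

\subsection{Formulas, Sequents and Validity}

A \emph{context expression} is a list of explicit bindings $n:A$,
possibly preceded by a context variable $\Gamma$.
Formulas are built from $\top$, $\bot$ and atoms $\atm{G}{M}{A}$, where
$G$ is a context expression, using the connectives $\wedge$, $\vee$ and
$\supset$ and the quantifiers $\forall x{:}\alpha$,
$\exists x{:}\alpha$ and $\Pi\Gamma{:}\C$.

\begin{definition}
  A closed atom $\atm{G}{M}{A}$ is \emph{valid} if $\vdash G\isctx$,
  $G\vdash A\istype$ and $G\vdash M\Leftarrow A$ are all derivable.
  Validity extends to closed formulas classically.
  The quantifiers $\forall x{:}\alpha$ and $\exists x{:}\alpha$ range,
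  by substitution, over the closed terms of arity $\alpha$, and
  $\Pi\Gamma{:}\C$ is a universal quantifier over the instances of
  $\C$.
\end{definition}

Since the empty context is an instance of every schema, all quantifiers
have non-empty ranges.

In a sequent $\seq{F}$, the set $\Omega$ contains the assumption
formulas.
The components $\mathbb{N}$, $\Psi$ and $\Xi$ list the nominal
constants, term variables and context variables, and they determine
which closed expressions may be substituted for the variables.
The details of this will not matter.
The sequent is valid if each such closing substitution that makes all
of $\Omega$ valid also makes $F$ valid.

Two further terms will be convenient.
A \emph{$\Gamma$-atom} of $F$ is an atom in $F$ whose context begins
with a free occurrence of $\Gamma$.
A \emph{$\Gamma$-formula} is a formula with no free variable other than
$\Gamma$.
For such a formula, $F[G]$ denotes the result of replacing $\Gamma$ by
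the closed context expression $G$.

\section{Context Schema Subsumption as Restriction}
\label{sec:subsumption}

The first condition in the transportation rule asks that each block of
$\C'$ can be pruned to a block of $\C$ without losing anything that
matters to $F$ or to $\C$.
The following definition collects the relations that express this
in~\cite[Section~4]{jn}.

\begin{definition}\label{def:subsumption}
  We write $a\preceq_\Gamma F$ if $F$ has a $\Gamma$-atom
  $\atm{\Gamma}{M}{B}$ with $a\preceq|B|$, or if it has any
  $\Gamma$-atom with an explicit binding.
  We write $a\preceq\C$ if $a\preceq|B|$ for some binding $y:B$ in
  $\C$.
  For block declarations $\Delta$ and $\Delta'$,
  \begin{enumerate}
    \item $\Delta\gg^\Gamma_F\Delta'$ means that $\Delta$ results from
      $\Delta'$ by deleting some bindings $y:A$ with
      $|A|\not\preceq_\Gamma F$; and
    \item $\Delta\trianglelefteq_{\C}\Delta'$ means that $\Delta$
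      results from $\Delta'$ by deleting some bindings $y:A$ with
      $|A|\not\preceq\C$.
  \end{enumerate}
  The schema $\C$ \emph{subsumes} $\C'$, written $\C\subsumes\C'$, if
  each block schema in $\C'$ has a variant whose declaration $\Delta'$
  satisfies both (1) and (2) for the declaration $\Delta$ of some block
  schema in $\C$.
\end{definition}

On two points we follow the way in which this notion is used
in~\cite[Lemma~4.13]{jn}.
First, a variable that occurs in $\Delta$ has the same arity in the two
block schemas being compared; that lemma applies one arity-indexed
substitution to both.
Second, the subscript in (2) is the entire schema $\C$.
We return to the latter point in Example~\ref{ex:prefix}.

Each of (1) and (2) permits deletions without requiring any.
However, once $\Delta$ is required to come from $\C$, no choice
remains.
This is the observation behind the next lemma.

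\begin{lemma}\label{lem:instances}
  Suppose that $\C\subsumes\C'$ and let
  \[
    S=\{\,a\mid a\preceq_\Gamma F\ \text{ or }\ a\preceq\C\,\}.
  \]
  Then $S$ is downward closed, and $\res{G}$ is an instance of $\C$ for
  every instance $G$ of $\C'$.
\end{lemma}

\begin{proof}
  Downward closure follows from the transitivity of $\preceq$.
  Restriction commutes with concatenation, so we may assume that $G$ is
  an instance of a single block schema of $\C'$.
  Let $\Delta'$ and $\Delta$ be the declarations that
  Definition~\ref{def:subsumption} provides for it.
  As variants have the same instances, $G=\sub{\Delta'}{\rho}$ for some
  valuation $\rho$.

  The variables declared in $\Delta'$ are distinct, so (1) and (2)
  delete the same bindings, namely those not in $\Delta$.
  These bindings therefore have their heads outside $S$.
  The bindings in $\Delta$ appear in $\C$, so their heads are in $S$ by
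  reflexivity.
  Hence $\Delta=\res{\Delta'}$.
  Since substitution preserves heads,
  \[
    \res{G}=\res{(\sub{\Delta'}{\rho})}
           =\sub{(\res{\Delta'})}{\rho}=\sub{\Delta}{\rho}.
  \]
  This is an instance of the block schema of $\C$ with declaration
  $\Delta$.
  Indeed, $\rho$ gives a closed value of the right arity to every
  variable occurring in $\Delta$ and a nominal constant to every
  variable declared there, and parameters not occurring in $\Delta$ may
  be given arbitrary values.
\end{proof}

\section{The Soundness of Theorem Transportation}\label{sec:sound}

An instance of a schema need not be a well-formed context, and
Lemma~\ref{lem:typing} says nothing about those that are not.
The second condition in the transportation rule deals with such
instances.
We describe this condition and then prove the rule sound.

\subsection{Ill-formed Instances}

The condition is obtained by regarding every $\Gamma$-atom as false and
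every other atom as unknown, and evaluating the formula by Kleene's
strong three-valued tables~\cite{kleene}.

\begin{definition}\label{def:value}
  The value $\val{F}\in\{\vt,\vf\}$ is given by the following clauses,
  and is undefined when none applies.
  \begin{enumerate}
    \item $\top$ has value $\vt$, while $\bot$ and all $\Gamma$-atoms
      have value $\vf$.
    \item A conjunction has value $\vt$ if both its parts do, and value
      $\vf$ if either part does.
      A disjunction has value $\vt$ if either part does, and value
      $\vf$ if both do.
    \item $F_1\supset F_2$ has value $\vt$ if $\val{F_1}=\vf$ or
      $\val{F_2}=\vt$, and value $\vf$ if $\val{F_1}=\vt$ and
      $\val{F_2}=\vf$.
    \item A quantified formula whose bound variable is not $\Gamma$ has
      the value of its body.
  \end{enumerate}
\end{definition}

Substituting closed expressions for variables other than $\Gamma$ does
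not change the logical structure of a formula, the positions of its
$\Gamma$-atoms, the number of explicit bindings in them or the heads of
their types.
It therefore changes neither $\val{F}$ nor the relation
$a\preceq_\Gamma F$.
The next lemma and its argument are those of~\cite[Theorem~5.1]{jn}.

\begin{lemma}\label{lem:illformed}
  Let $F$ be a $\Gamma$-formula and let $G$ be a closed context
  expression that is not well-formed.
  Then $F[G]$ is valid if $\val{F}=\vt$ and invalid if $\val{F}=\vf$.
\end{lemma}

\begin{proof}
  We use induction on the number of connectives and quantifiers in $F$.
  A $\Gamma$-atom is invalid at $G$ because every prefix of a
  well-formed context is well-formed.
  The clauses for $\top$, $\bot$ and the connectives agree with the
  classical truth tables.
  If a quantified formula has a value, then all the instantiations of
  its body have that value.
  By the induction hypothesis, they are accordingly all valid or all
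  invalid at $G$.
  The same then holds of the quantified formula, since the range of the
  quantifier is not empty.
\end{proof}

\subsection{The Proof Rule}

The transportation rule of~\cite{jn} is
\[
  \dfrac{\seq{\pity{\Gamma}{\C}F}\qquad\C\subsumes\C'\qquad\val{F}=\vt}
        {\seq{\pity{\Gamma}{\C'}F}}
\]
and the following theorem states its soundness.

\begin{theorem}\label{thm:main}
  Let validity be based on the rules of Figure~\ref{fig:lf}, including
  the subordination check.
  Suppose that $\C\subsumes\C'$ and $\val{F}=\vt$.
  If the sequent $\seq{\pity{\Gamma}{\C}F}$ is valid, then so is
  $\seq{\pity{\Gamma}{\C'}F}$.
\end{theorem}

\begin{proof}
  The two sequents have the same assumptions and the same closing
  substitutions.
  These substitutions leave the schemas unchanged and, as noted above,
  preserve the two conditions on $F$.
  We may therefore assume that $F$ is a $\Gamma$-formula and that
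  $\pity{\Gamma}{\C}F$ is valid, and we must show that $F[G]$ is valid
  for each instance $G$ of $\C'$.
  If $G$ is not well-formed, this follows from
  Lemma~\ref{lem:illformed}.

  Suppose that $G$ is well-formed, and let $S$ be as in
  Lemma~\ref{lem:instances}.
  Then $\res{G}$ is an instance of $\C$, so $F[\res{G}]$ is valid.
  If some $\Gamma$-atom of $F$ has an explicit binding, then $S$
  contains every type constant, so $\res{G}=G$ and we are done.
  Otherwise, every $\Gamma$-atom of $F$ has the form
  $\atm{\Gamma}{M}{A}$ with $|A|\in S$.

  It remains to see that, for any $\Gamma$-formula $H$ with this last
  property, $H[G]$ is valid exactly when $H[\res{G}]$ is.
  We use induction on the number of connectives and quantifiers in $H$.
  There is nothing to prove if $\Gamma$ is not free in $H$.
  For a $\Gamma$-atom, the assertion is Lemma~\ref{lem:typing}.
  For a connective, we apply the induction hypothesis to its arguments.
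  For a quantifier, whose range is the same on both sides, we apply it
  to each instantiation of the body.
\end{proof}

\section{Delimiting the Use of the Proof Rule}\label{sec:limits}

The proof of soundness is now complete.
In this section we examine how the result depends on the formulation of
LF and of subsumption.

The presentation of LF in~\cite{ns21} omits the subordination check.
Our proof covers that calculus too, once the property that the check
guarantees is made a hypothesis.

\begin{theorem}\label{thm:unchecked}
  Let well-formedness and validity be based on the rules of
  Figure~\ref{fig:lf} without the subordination check.
  The transportation rule preserves validity provided that the types in
  $\Sigma$ (including those within kinds), in $\C'$ and in the
  $\Gamma$-atoms of $F$ respect $\preceq$.
\end{theorem}

\begin{proof}
  The check was used only in Lemma~\ref{lem:typing}, to know that $A$
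  and the types in $\Sigma$ and $G$ respect $\preceq$.
  In the proof of Theorem~\ref{thm:main}, that lemma is applied with
  $G$ an instance of $\C'$ and $A$ a substitution instance of the type
  in a $\Gamma$-atom of $F$.
  Substitution preserves the property of respecting $\preceq$, so the
  proviso supplies what is needed.
\end{proof}

The proviso holds in the example about addition and the sizes of lambda
terms in~\cite{jn}.
It can always be arranged by enlarging $\preceq$ before testing
subsumption, since validity does not depend on $\preceq$ when the check
is absent.
However, none of its three parts can be omitted.
To show this, we use the formulas
\[
  F_A\ =\ \forall z{:}A^-.\,(\atm{\Gamma}{z}{A}\supset\bot),
\]
which say that $A$ is uninhabited and which satisfy $\val{F_A}=\vt$.

\begin{example}\label{ex:unchecked}
  Omit the subordination check.
  Let $\Sigma$ declare $a:\Type$ and $b:\Type$, and let $D$ be
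  $(a\to b)\to b$.
  Consider the following three situations.
  \begin{enumerate}
    \item $F$ is $F_D$, $\C$ is $\{\}()$ and $\C'$ is $\{\}(x:a)$.
    \item $F$ is $F_b$, $\C$ is $\{\}(y:a\to b)$ and $\C'$ is
      $\{\}(x:a,\ y:a\to b)$.
    \item $\Sigma$ also declares $c:D\to b$, $F$ is $F_b$, and the
      schemas are as in (1).
  \end{enumerate}
  In each case the least subordination relation is the identity, so
  $x:a$ may be pruned and $\C\subsumes\C'$ holds.
  To see that $\pity{\Gamma}{\C}F$ is valid, read $a$ and $b$ as false
  propositions and $\to$ as implication.
  The types $a\to b$ and $D\to b$ are then true, so only true types are
  inhabited in instances of $\C$, whereas $D$ and $b$ are false.
  On the other hand, $\pity{\Gamma}{\C'}F$ is not valid.
  If $x$ and $y$ are instantiated by $n$ and $n'$, then it is refuted
  by the terms $\lambda f.f\,n$, $n'\,n$ and $c\,(\lambda f.f\,n)$,
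  respectively.
\end{example}

The first of these situations also shows that the minimization property
in~\cite[Proposition~2.2]{jn} fails without the check.
Thus the original proof depends on the check just as ours does.

Our last example concerns condition (2) of
Definition~\ref{def:subsumption}.
Taken literally, the rule in~\cite[Figure~8]{jn} indexes
$\trianglelefteq$ only by the block schemas that precede the matched
one, although the proofs there use all of $\C$.
The literal version would be unsound, with or without the subordination
check.

\begin{example}\label{ex:prefix}
  Let $\Sigma$ declare $a:\Type$, $b:\Type$ and $p:a\to\Type$, let
  $\preceq$ be the least subordination relation, let $F$ be $F_b$, and
  let
  \begin{align*}
    \C  &= \{u:o\}(y:p\ u,\ w:b),\\
    \C' &= \{u:o\}(x:a,\ y:p\ u,\ w:b).
  \end{align*}
  Nothing precedes the one block schema of $\C$, and $a\not\preceq b$,
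  so the literal version allows $x:a$ to be pruned.
  Neither $a$ nor $b$ is inhabited in the empty context.
  The first fact makes every non-empty instance of $\C$ ill-formed, and
  so the second makes $\pity{\Gamma}{\C}F$ valid.
  However, $F$ fails at the well-formed instance
  $n_1:a,\ n_2:p\ n_1,\ n_3:b$ of $\C'$.
  Definition~\ref{def:subsumption} forbids this pruning because
  $a\preceq p$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have derived the soundness of the transportation rule from two
properties of one operation.
Restriction to a suitable set of type families sends instances of the
new schema to instances of the old one, and on well-formed contexts it
preserves the meaning of the atoms of the formula.
The second property requires the types involved to respect
subordination, which is ensured either by the formation rules or by the
proviso of Theorem~\ref{thm:unchecked}.

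Most of the ingredients have earlier sources.
Subordination is due to Virga~\cite{virga}.
Context restriction and the invariance of typing under it are due to
Harper and Licata~\cite{hl}, and Lemma~\ref{lem:typing} is an
adaptation of their result.
They also use restriction to explain world subsumption in
Twelf~\cite{twelf}, where a metatheorem is itself a type family and so
supplies the family to which contexts are restricted.
Schema subsumption was suggested as an extension of \logic{} by
Southern~\cite{southern}.
The rule, its two conditions and its soundness theorem are due to
Johnson and Nadathur~\cite{jn}.
We have retained their separation of well-formed from ill-formed
instances and their two routine inductions on formulas.

What we have added to the proof is the choice of a single set $S$,
determined by $F$ and $\C$ together, and the identity
$\Delta=\res{\Delta'}$.
In~\cite{jn}, the pruning relations must be connected to minimization
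(Lemmas~4.3 and~4.9), carried through the instantiation of a block
(Lemmas~4.10, 4.11 and~4.13), and then carried through concatenation
together with well-formedness (Lemma~4.14 and Theorem~4.15).
The identity reduces these steps to the calculation in
Lemma~\ref{lem:instances}, which involves no LF typing judgement.
Well-formedness of the pruned context then needs no argument about
schemas, since it follows from the same induction that handles the
atoms.

\begin{thebibliography}{10}

\bibitem{hhp}
Robert Harper, Furio Honsell, and Gordon Plotkin. 1993.
A Framework for Defining Logics.
\emph{J. ACM} 40, 1, 143--184.

\bibitem{hl}
Robert Harper and Daniel~R. Licata. 2007.
Mechanizing Metatheory in a Logical Framework.
\emph{Journal of Functional Programming} 17, 4--5, 613--673.

\bibitem{jn}
Chase Johnson and Gopalan Nadathur. 2025.
Transporting Theorems about Typeability in LF Across Schematically
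Defined Contexts.
In \emph{Proceedings of the 27th International Symposium on Principles
and Practice of Declarative Programming (PPDP '25)}. ACM.
arXiv:2509.26362.

\bibitem{kleene}
Stephen~C. Kleene. 1952.
\emph{Introduction to Metamathematics}.
North-Holland.

\bibitem{ns21}
Gopalan Nadathur and Mary Southern. 2021.
A Logic for Reasoning About LF Specifications.
arXiv:2107.00111.

\bibitem{ns22}
Gopalan Nadathur and Mary Southern. 2022.
A Logic for Formalizing Properties of LF Specifications.
In \emph{Proceedings of the 24th International Symposium on Principles
and Practice of Declarative Programming (PPDP '22)}. ACM, Article 6.

\bibitem{twelf}
Frank Pfenning and Carsten Sch{\"u}rmann. 2002.
\emph{Twelf User's Guide}, Version 1.4.

\bibitem{southern}
Mary Southern. 2021.
A Framework for Reasoning About LF Specifications.
arXiv:2105.04110.

\bibitem{virga}
Roberto Virga. 1999.
\emph{Higher-order Rewriting with Dependent Types}.
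Ph.D. Dissertation. Carnegie Mellon University.

\bibitem{watkins}
Kevin Watkins, Iliano Cervesato, Frank Pfenning, and David Walker. 2003.
\emph{A Concurrent Logical Framework I: Judgments and Properties}.
Technical Report CMU-CS-02-101. Carnegie Mellon University.

\end{thebibliography}

\end{document}
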